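# Lower Bounds for Symbolic Games on Flat Higher-Order Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symbolic game semantics of Lin and Tzevelekos checks a higher-order library against all clients, up to a bound $k$ on call depth and a bound $l$ on consecutive client calls. We study when these bounds can be lifted for *flat* libraries, which make no internal calls, store no functions, and only copy and test the client's integers. We prove a dichotomy for every finite set of binary tests. If the tests distinguish finitely many classes of integers, assertion failure is decidable. Otherwise it is undecidable as soon as either bound is lifted, even if the other is 1 and each closure captures at most two integers. Equality alone falls on the undecidable side.

We then treat flat libraries whose closures capture at most one integer. With order tests, failure is hyper-Ackermann-complete when only $k$ is bounded, and undecidable when only $l$ is. With equality tests, exponentially many integers suffice to expose a failure, and the unbounded problem is NEXPTIME-complete.

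## 1 Introduction

Two bounds make the symbolic execution of an open library terminate. In the game semantics of Lin and Tzevelekos [1], a library written in the language HOLi plays against an opponent that stands for every client. One counter, $k$, records the depth of nested calls. The other, $l$, records the opponent's *insistence*: how many calls it makes in a row. With both bounded, there are finitely many symbolic traces to examine. Lin and Tzevelekos propose removing the bounds as future work, for instance through pushdown register automata, and expect this to need approximation. We ask how much can be removed while keeping the analysis exact.

For the whole of HOLi, arithmetic yields counter machines and neither bound can go. We therefore take away arithmetic, internal calls and higher-order references. The resulting *flat* libraries can only copy and test the client's integers, call the client, and hand out closures. If the closures capture no integers, such a library is a pushdown register automaton, and failure is decidable for equality and order tests [2, 3].

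To see what captured integers add, consider the following library.

```
int last := 0;  int cur := 0;

public issue (x:int) : (unit -> unit) =
  let y = !last in
  last := x;
  fun () -> if (!cur == y) then cur := x else ();
```

Each call to `issue` returns a closure that links the previous argument to the new one. The trace

$$
\begin{aligned}
&call\langle issue,x_1\rangle\cdot ret\langle issue,m_1\rangle\cdot call\langle issue,x_2\rangle\cdot ret\langle issue,m_2\rangle\\
&\qquad\cdot call\langle m_1,()\rangle\cdot ret\langle m_1,()\rangle\cdot call\langle m_2,()\rangle\cdot ret\langle m_2,()\rangle
\end{aligned}
$$

moves `cur` through $0,x_1,x_2$. The client is thus keeping a linked list on the library's behalf. This is a weak form of memory. Cells cannot be erased, their absence cannot be detected, and the client chooses their addresses and may repeat them. Its power turns out to depend on the available tests and on the *width* of the library, the largest number of integers that a closure captures.

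Our results for flat libraries are the following.

- At width 2, neither bound can be lifted for any finite set of tests that distinguishes infinitely many integers. For all other finite sets of tests, both bounds can be lifted at every width (Theorem 6). From width 2 onwards, exact unbounded analysis is therefore possible just when symbolic integers can be replaced by finitely many representatives.
- At width 1 with order tests, the bound on $l$ can be lifted but the bound on $k$ cannot. Even at depth 1, no multiply-recursive function bounds the insistence needed to expose an error (Theorem 9).
- At width 1 with equality tests, both bounds can be lifted. This follows from an exponential cut-off on the number of distinct integers (Theorem 11).

| Tests | Width 1 | Width 2 or more |
|---|---|---|
| $=$ | NEXPTIME-complete with no bounds | undecidable if either bound is lifted |
| $<$ | $\mathbf F_{\omega^\omega}$-complete if only $k$ is bounded; undecidable if only $l$ is | undecidable if either bound is lifted |

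The lower bounds carry over to all larger fragments of HOLi. The upper bounds are proved for flat libraries only. Three proofs are given in the Appendix.

## 2 A Fragment of HOLi: Flat Libraries

### 2.1 Syntax

HOLi is a simply typed call-by-value language with unit, integer, product and function types, and global references. A library defines public methods and declares abstract ones, which the client provides. The binary integer operations $\oplus$ are a parameter of the language. We use them only in guards, so we identify $\oplus$ with the relation $a\oplus b\neq0$ and call it a *test*. Throughout, $\Theta$ is a fixed finite set of tests.

**Definition 1.** A *flat $\Theta$-library* consists of abstract methods, integer references initialised to 0, and public methods defined by closed abstractions $\lambda p.M$. The references are divided into *flags* $b$ and *registers* $r$, and terms are given by:

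$$
\begin{aligned}
V ::={}& ()\mid x\mid\langle V,V\rangle\mid\lambda p.M\\
M ::={}& V\mid \mathtt{assert}(0);M\mid b:=0;M\mid b:=1;M\mid r:=x;M\\
&\mid \mathtt{let}\ x={!r}\ \mathtt{in}\ M\mid \mathtt{let}\ p=f\,V\ \mathtt{in}\ M\\
&\mid \mathtt{if}\ {!b}\ \mathtt{then}\ M\ \mathtt{else}\ M\mid \mathtt{if}\ x\oplus y\ \mathtt{then}\ M\ \mathtt{else}\ M
\end{aligned}
$$

Here $\oplus\in\Theta$, $f$ is an abstract method or a variable, and $p$ is a tuple pattern whose variables have non-product types. The library has *width $w$* if each of its abstractions has at most $w$ free integer variables.

Methods may have types of any order. We write $n$ for the size of the library under discussion.

### 2.2 Trace Semantics

The trace semantics of [1] alternates calls and returns of the library ($P$) and its opponent ($O$). It is shown there that some trace reaches $\mathtt{assert}(0)$ if and only if some assertion-free client makes the library fail. It is also shown that $O$ may be assumed to play only fresh method names, as it does in the symbolic semantics. We make this assumption.

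In a flat library, function variables are then bound only to names of $O$. Every application in the library's code is thus a call to $O$, and every abstraction that is evaluated is disclosed at once. Names cannot be compared, and the options of $O$ after a call do not depend on which of its names of that type was called. We may therefore forget names and present the semantics as follows.

A *closure* is an abstraction of the library with a valuation of its free integer variables. A *frame* is a continuation $\mathtt{let}\ p=\bullet\ \mathtt{in}\ M$ of the library with such a valuation. A *configuration* $(S,D,K)$ consists of a store $S$, a set $D$ of disclosed closures and a stack $K$ of frames. Initially, $D$ holds the public methods and $K$ is empty.

In a *step*, $O$ either *calls* a closure in $D$ or *returns* by popping the top frame. It chooses integers for the pattern $p$, and the body runs until it reaches one of three forms:

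1. a value $V$, which $P$ returns;
2. a term $\mathtt{let}\ p'=f\,V\ \mathtt{in}\ M$, where $P$ calls $O$ and pushes the corresponding frame;
3. $\mathtt{assert}(0)$, where the step *fails*.

In the first two cases, the closures of the outermost abstractions of $V$ are added to $D$.

**Definition 2.** A *run* is a finite sequence of steps from the initial configuration. Its *depth* is the largest number of $O$-calls pending at once. Its *insistence* is the largest number of $O$-calls made directly on top of one pushed frame, or on the empty stack. A library *fails within $(k,l)$* if it has a failing run of depth at most $k$ and insistence at most $l$. It *fails* if it fails within $(\infty,\infty)$.

Depth and insistence are the largest values taken by the counters $k$ and $l$ of [1].

The *support* of a step consists of the integers in the registers before it, those in the closure or frame it uses, and those chosen by $O$. It has at most $n$ elements, and contains every integer that the step leaves in a register or places in a new frame or closure. A run is *over* a set $U$ if $U$ contains 0 and all its supports.

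**Lemma 3 (Renaming).** *Let $\pi$ preserve the outcome of every test on the support of a step. Applying $\pi$ to the integers of that step gives a step with the same control flow. In particular, a map that fixes 0 and preserves tests on each support of a failing run sends it to a failing run.*

*Proof.* These integers are only copied and tested. ∎

**Lemma 4 (Few Integers).** *If a flat library has a failing run over a set of size $N$, then it fails within $(B(B+1),B)$, where $B=(2N)^n(nN^n+1)$.*

The proof is in Appendix A.

### 2.3 Fact Machines

We write our lower bounds in a more convenient notation. A *fact machine* of arity $w$ is a finite graph with an initial and a final location. It has flags and registers, initially 0, and a set of *facts* $c(a_1,\dots,a_w)$, initially empty, where $c$ ranges over finitely many symbols. Each edge carries one command:

- $b:=0$, $b:=1$, $x:=y$, or $x:={?}$, which chooses any integer;
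- **assume** $g$, where $g$ is a flag, a test on two registers, or the negation of either;
- **publish** $c(\bar x)$, which adds a fact;
- **fetch** $c(\bar x)$, which loads into $\bar x$ any tuple $\bar a$ such that $c(\bar a)$ is a fact.

The machine *accepts* if it can reach its final location. Loops and Boolean combinations of guards are expressed in the graph.

A fact machine *with a counter* also has commands **inc** and **dec** on a natural number, initially 0. Each **dec** edge must be the only edge leaving its source, and acceptance requires the counter to be 0.

**Lemma 5 (Compilation).** *A fact machine of arity $w$ can be translated in polynomial time into a flat library of width $w$, with the same tests, that fails iff the machine accepts. Moreover:*

1. *for a machine without a counter, we can ensure that the library never calls $O$, and that a failing run of insistence $l$ yields an accepting computation of length at most $l$;*
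2. *for a machine with or without a counter, we can instead ensure that the library fails iff it fails within $(\infty,1)$.*

In case 1, all runs have depth at most 1. The translation represents a fact by a closure that writes it into a buffer (Appendix B).

We shall reduce from *queue machines*. These are finite graphs whose edges enqueue ($!\sigma$) or dequeue ($?\sigma$) letters, starting from an empty queue. Whether such a machine *accepts*, that is, can reach its final location, is undecidable [4].

## 3 Closures with Two Integers

Write $a\approx a'$ if, for all $R\in\Theta$ and all integers $b$, we have $R(a,b)\Leftrightarrow R(a',b)$ and $R(b,a)\Leftrightarrow R(b,a')$. We say that $\Theta$ has *finite index* if $\approx$ has finitely many classes. For example, the test "$a+b$ is odd" has finite index, while equality and order do not.

**Theorem 6 (Dichotomy).** *Let $\Theta$ be a finite set of tests.*

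1. *If $\Theta$ has finite index, failure of flat $\Theta$-libraries is decidable, and every failing one fails within $(2^{O(n)},2^{O(n)})$.*
2. *Otherwise, for flat $\Theta$-libraries of width 2, each of failure, failure within $(1,\infty)$ and failure within $(\infty,1)$ is undecidable. No computable function of $n$ bounds the insistence needed for failure, even for libraries that never call $O$.*

*Proof.* For 1, choose a representative of each class, with 0 representing its own. By Lemma 3, a failing library has a failing run over the representatives, and Lemma 4 gives the bounds. Runs over the representatives are those of a finite pushdown system with control states $(S,D)$, so failure is decidable. Only the fixed finite table of tests on representatives is needed to construct this system.

For 2, Lemma 8 below simulates queue machines by fact machines of arity 2. The two parts of Lemma 5 then give the three undecidability claims. By Lemma 5(1), a computable bound on insistence would computably bound the length of a shortest accepting computation of a queue machine. That would decide acceptance. ∎

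The simulation needs addresses, although $\Theta$ need not contain equality. For a binary relation $T$, an integer $a$ and a pair $(b,b')$, put

$$
\mathit{hit}\big(a,(b,b')\big)\iff T(a,b)\wedge\neg T(a,b').
$$

**Lemma 7 (Addressing).** *If $\Theta$ does not have finite index, there are a relation $T$, which is a test in $\Theta$ or its complement, and integers $a_i,b_i$ for $i\in\mathbb N$, such that $\mathit{hit}(a_i,(b_j,b_{j+1}))$ holds iff $i=j$.*

*Proof.* A relation with finitely many distinct columns $R(\cdot,b)$ has finitely many distinct rows. Hence some $R\in\Theta$ has infinitely many distinct columns. Let $B_0$ be an infinite set of integers with pairwise distinct columns.

Given an infinite $B_i\subseteq B_0$, choose $a_i$ such that $R(a_i,\cdot)$ splits $B_i$ into two non-empty parts. Let $B_{i+1}$ be an infinite part, and choose $b_i$ in the other. For $j>i$, the truth values of $R(a_i,b_j)$ and $R(a_i,b_i)$ then differ.

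Pass to a subsequence on which $R(a_i,b_i)$ is constant. Let $T$ be $R$ or its complement, so that $T(a_i,b_i)$ holds. By Ramsey's theorem, pass to a further subsequence on which $T(a_i,b_j)$ has the same truth value for all $j<i$.

Now $T(a_i,b_j)$ is false for $j>i$. So there is a hit for $j=i$ and none for $j>i$. If $j<i$ and $T(a_i,b_j)$ holds, then $T(a_i,b_{j'})$ holds for every $j'\le i$, including $j+1$. So there is no hit for $j<i$. ∎

The machine cannot generate these addresses, and must accept them from an untrusted source. However, a list whose addresses are valid so far can only be traversed completely and in order. The machine can therefore use the list itself to check a proposed address against all earlier ones.

**Lemma 8 (Queues).** *If $\Theta$ does not have finite index, every queue machine can be effectively translated into a fact machine of arity 2 that accepts iff the queue machine does. An accepting computation of the fact machine yields one of the queue machine that is no longer.*

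*Proof.* Take $T$ from Lemma 7, and use the queue letters as fact symbols. Below, `first`, `last`, `head`, `new` and `p` are pairs of registers. The machine runs `init` and then follows the queue machine, with each edge replaced by its macro.

```
init:       z := ?;  first := (?,?);  assume hit(z,first);
            last := first;  head := first

next_σ(p):  fetch σ(a,b);  assume hit(a,p);  p := (p.2, b)

?σ:         next_σ(head)

!σ:         z' := ?;  new := (last.2, ?);
            assume hit(z',new) ∧ ¬hit(z',last) ∧ ¬hit(z,new);
            p := first;
            while ¬hit(z,p) do
                assume ¬hit(z',p);
                next_τ(p) for some letter τ;
                assume ¬hit(a,new)
            done;
            publish σ(z,new.2);  z := z';  last := new
```

Suppose that $\sigma_0,\dots,\sigma_{m-1}$ have been enqueued and $h$ letters dequeued. We claim that $h\le m$ and that there are integers $a_0,\dots,a_m$ and $b_0,\dots,b_{m+1}$ such that, writing $p_j=(b_j,b_{j+1})$:

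- (a) for $i,j\le m$, $\mathit{hit}(a_i,p_j)$ holds iff $i=j$;
- (b) the facts are exactly $\sigma_i(a_i,b_{i+2})$ for $i<m$;
- (c) `z` holds $a_m$, while `first`, `last` and `head` hold $p_0$, $p_m$ and $p_h$.

This holds after `init`. By (a) and (b), `next_σ` succeeds on $p_j$ iff $j<m$ and $\sigma=\sigma_j$. It then loads $a_j$ into `a` and advances the pointer to $p_{j+1}$. Thus $?\sigma$ is a correct dequeue and preserves the claim.

In $!\sigma$, let $a_{m+1}$ and $b_{m+2}$ be the two guesses, so that `new` holds $p_{m+1}$. The loop must visit $p_0,\dots,p_{m-1}$ and stop at $p_m$. The assumptions on the guesses are therefore exactly the instances of (a) with $i=m+1$ or $j=m+1$. The macro can finish iff these hold, and it then establishes the claim for $m+1$.

Every sequence of completed macros is hence a computation of the queue machine. Conversely, guessing the integers of Lemma 7 lets every enqueue finish. ∎

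## 4 Closures with One Integer

At width 1, a closure can label an integer but cannot link two of them. Order and equality now behave differently.

### 4.1 Order Tests

Let $(F_\alpha)$ be the fast-growing hierarchy. The hyper-Ackermannian class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(e(n))$ for some multiply-recursive $e$. It is unaffected by an elementary overhead in running time [5]. We use two known results.

- Acceptance for *lossy* queue machines, whose queue may lose letters at any time, is $\mathbf F_{\omega^\omega}$-hard and is not decidable in multiply-recursive time [6, 5].
- There is a multiply-recursive $e$ with the following property. If $w_1,\dots,w_T$ are words over $p$ letters with $|w_i|\le m+i$, and none is a scattered subword of a later one, then $T\le F_{\omega^\omega}(e(p+m))$ [7, 5].

**Theorem 9 (Order).** *For flat $\{<\}$-libraries of width 1:*

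1. *Failure within $(k,\infty)$, with $k$ part of the input, is $\mathbf F_{\omega^\omega}$-complete. It is hard already for $k=1$, where no multiply-recursive function of $n$ bounds the insistence needed.*
2. *Failure and failure within $(\infty,1)$ are undecidable.*

*Proof.* Translate a queue machine into a fact machine of arity 1 as follows.

```
!σ:  x := ?;      assume top < x;   top := x;  publish σ(x)
?σ:  fetch σ(x);  assume head < x;  head := x
```

Each integer carries at most one fact, and `head` never exceeds `top`. Read the facts above `head`, in increasing order, as the queue. Then $!\sigma$ appends $\sigma$, and $?\sigma$ removes any prefix ending in $\sigma$. This reaches the same locations as a lossy queue, since the loss of a letter can be postponed until a dequeue passes over it.

Lemma 5(1) now gives hardness for $k=1$. A multiply-recursive bound on insistence would bound the length of shortest accepting lossy computations. Exhaustive search would then decide lossy acceptance in multiply-recursive time, which is impossible.

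For membership, Lemma 10 below bounds the length $T$ of a shortest failing run of depth at most $k$. By Lemma 3, its integers may be taken from $[-nT,nT]$. Searching all such runs takes time elementary in $n$ and the bound on $T$.

For 2, add dequeuing loops at the final location, so that an accepting queue machine can also accept with an empty queue. End the macro $!\sigma$ with **inc** and the macro $?\sigma$ with **dec**. A loss-free computation that accepts with an empty queue then gives an accepting computation of the fact machine.

Conversely, an accepting computation of the fact machine fetches as often as it publishes. The fetched integers have all been published and are strictly increasing, so the $i$th fetch reads the $i$th fact. No letter is lost, and the queue machine accepts. Lemma 5(2) concludes. ∎

**Lemma 10 (Short Runs).** *There is a multiply-recursive $e$ such that every flat $\{<\}$-library of width 1 that fails within $(k,\infty)$ has a failing run of depth at most $k$ and length at most $F_{\omega^\omega}(e(n+k))$.*

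*Proof.* We may let $O$ play rationals, since clearing denominators turns a finite run over $\mathbb Q$ into one over $\mathbb Z$. We allow only steps of depth at most $k$.

The *control* of a configuration $\gamma$ consists of its flags, its closures without integers, and the sequence of continuations on its stack. Its *slots* are the registers and the free integer variables of each frame, indexed by stack position. There are at most $(k+1)n$ slots. To each number $v$ in a slot or closure of $\gamma$, associate a letter listing the slots that hold $v$ and the abstractions $c$ with $(c,v)\in D$. Let $w(\gamma)$ be the control, as one letter, followed by these letters in increasing order of $v$. The alphabet has size elementary in $n+k$.

Suppose $w(\gamma)$ is a subword of $w(\gamma')$. The controls agree, and the embedding extends to an order automorphism of $\mathbb Q$. This sends the store and stack of $\gamma$ to those of $\gamma'$, and the closures of $\gamma$ into those of $\gamma'$. By Lemma 3, if $\gamma$ can fail in $i$ steps then so can $\gamma'$.

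Take a shortest failing run, of length $T$. For $1\le i\le T$, let $\delta_i$ be the configuration before its last $i$ steps, keeping only the closures that those steps call. Then $\delta_i$ can fail in $i$ steps. It cannot fail sooner, since the full configuration could then do so too. Hence $w(\delta_i)$ is not a subword of $w(\delta_j)$ for $i<j$. As $|w(\delta_i)|\le1+(k+1)n+i$, the second result quoted above bounds $T$. ∎

### 4.2 Equality Tests

**Theorem 11 (Equality).** *Failure of flat $\{=\}$-libraries of width 1 is NEXPTIME-complete, and is hard already for libraries that never call $O$. Every failing library of this class fails within $(2^{O(n^2)},2^{O(n^2)})$. The class contains failing libraries of size polynomial in $m$ whose failing runs all use at least $2^m$ distinct integers.*

*Proof.* By Lemma 12 below and Lemma 3, it suffices to consider runs over $\{0,\dots,N-1\}$, where $N=2^{O(n)}$. Lemma 4 gives the bounds on depth and insistence.

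There are at most $nN$ closures over this set. Guess the increasing chain of values that $D$ takes along a failing run. The runs following that chain form a pushdown system, whose control states are a store and a position in the chain, and whose stack symbols are frames. This system has size $2^{O(n^2)}$, and pushdown reachability is decidable in polynomial time [8]. So failure is in NEXPTIME.

For hardness we use the following NEXPTIME-complete problem [9]: given tiles with horizontal and vertical constraints, a corner tile and $m$ in unary, decide whether the $2^m\times2^m$ square can be tiled. Our fact machine holds $2m$-bit cell indices in flags. It has a symbol for each tile, and a symbol $c_{i,\beta}$ for each bit position $i$ and bit $\beta$. Writing $j_i$ for the $i$th bit of $j$, it runs `fill`:

```
lookup(j):  fetch τ(x) for some tile τ, and record τ in flags;
            for each i:  fetch c_{i,j_i}(y);  assume x = y

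fill:       for each cell J in increasing order:
                z := ?;
                for each j < J:  lookup(j);  assume x ≠ z
                for each i:  publish c_{i,J_i}(z)
                publish τ(z) for some tile τ
```

Suppose the integers chosen for the cells below $J$ are distinct. For $j<J$, only the integer of cell $j$ carries all the bits of $j$, and it carries exactly one tile. So `lookup(j)` retrieves that integer and tile, and `z` passes the checks iff it is new. By induction, `fill` assigns distinct integers and arbitrary tiles to the cells.

The machine then checks all tiling constraints using `lookup`. It has polynomial size and accepts iff a tiling exists, so Lemma 5(1) gives hardness. A trivially solvable instance gives the last claim. ∎

**Lemma 12 (Cut-off).** *A failing flat $\{=\}$-library of width 1 has a failing run over a set of size $2^{O(n)}$.*

The proof is a counting argument (Appendix C). A run over $N$ integers enlarges $D$ at most $nN$ times. This lets us cut it into $O(nN)$ regions, and rename each region so that it uses only $2^{O(n)}$ of those integers. At most $N\cdot2^{O(n)}$ pairs of integers then meet in a step. If $N$ is large, some pair never meets and can be merged.

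## 5 Related Work

The closest work is that of Lin and Tzevelekos [1], from which we take the language, the games and the two counters. They prove termination when both counters are bounded, and give no lower bounds. Later work on smart contracts [10] also explores games up to user-specified bounds, with opponent values drawn from finite sets. Soft contract verification [11] handles escaped closures without such bounds, at the price of over-approximation. Kobayashi [12] proves undecidability for several effectful extensions of finitary PCF. Those languages have higher-order recursion over finite data, whereas our libraries have no recursion and infinite data.

Among automata over infinite alphabets, Murawski, Ramsay and Tzevelekos [2] show that $3r$ values suffice for reachability in pushdown automata with $r$ registers and equality tests. Clemente and Lasota [3] obtain decidability for other data domains, including order. Lemma 12 gives a cut-off when the client also retains unboundedly many closures of width 1. Theorem 11 shows that it can no longer be polynomial, and Theorem 6 rules out a computable one at width 2.

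A boundary between one and two data values is familiar from concurrency. It appears in Petri nets with data [13, 14], whose tokens are consumed when used. It also appears in broadcast networks of register automata, whose agents start with distinct values. There, coverability is undecidable with two values per message [15] and $\mathbf F_{\omega^\omega}$-complete with one [16]. Persistent facts linked by fresh nonces likewise give undecidability for security protocols [17]. Lemma 8 needs neither consumption nor a supply of distinct values, and applies to every test of infinite index.

Several of our tools are standard. Finite index is the combinatorial condition behind monadic decomposition [18]. Lemma 7 repackages the Ramsey argument by which a binary matrix with many distinct columns contains a large identity, complemented identity or triangular submatrix [19]. Ordered data are used to encode lossy queues in [13], and detecting losses by counting is folklore. Lemma 10 follows the usual analysis of well-structured systems [7]. The decomposition in Appendix C uses the least-common-ancestor closure from parameterised algorithms [20].

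## 6 Future Directions

At width 1, the only tests of infinite index that we have treated are equality and order. A classification for arbitrary tests remains open, and may be related to Lasota's conjectured dichotomy for Petri nets with data [14]. It would also be useful to know whether the upper bounds survive internal recursion, where closures can capture other library closures. Finally, width is a syntactic property, so a tool could recognise the libraries of Theorem 11 and pass them to a pushdown model checker. The worst-case cut-off is large, and smaller library-specific ones would be needed in practice.

## References

1. Y.-Y. Lin and N. Tzevelekos. Symbolic execution game semantics. FSCD 2020.
2. A. S. Murawski, S. J. Ramsay and N. Tzevelekos. Reachability in pushdown register automata. *J. Comput. Syst. Sci.*, 2017.
3. L. Clemente and S. Lasota. Reachability analysis of first-order definable pushdown systems. CSL 2015.
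4. D. Brand and P. Zafiropulo. On communicating finite-state machines. *J. ACM*, 1983.
5. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Comput. Theory*, 2016.
6. P. Chambart and Ph. Schnoebelen. The ordinal recursive complexity of lossy channel systems. LICS 2008.
7. S. Schmitz and Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's Lemma. ICALP 2011.
8. A. Bouajjani, J. Esparza and O. Maler. Reachability analysis of pushdown automata: application to model-checking. CONCUR 1997.
9. P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.
10. V. Koutavas, Y.-Y. Lin and N. Tzevelekos. Open-world assertion checking for smart contracts via game semantics. arXiv:2512.22417, 2025.
11. P. C. Nguyen, T. Gilray, S. Tobin-Hochstadt and D. Van Horn. Soft contract verification for higher-order stateful programs. POPL 2018.
12. N. Kobayashi. On decidable and undecidable extensions of simply typed lambda calculus. POPL 2025.
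13. R. Lazić, T. Newcomb, J. Ouaknine, A. W. Roscoe and J. Worrell. Nets with tokens which carry data. *Fundam. Inform.*, 2008.
14. S. Lasota. Decidability border for Petri nets with data: WQO dichotomy conjecture. Petri Nets 2016.
15. G. Delzanno, A. Sangnier and R. Traverso. Parameterized verification of broadcast networks of register automata. RP 2013.
16. L. Guillou, C. Mascle and N. Waldburger. Parameterized broadcast networks with registers: from NP to the frontiers of decidability. FoSSaCS 2024.
17. N. Durgin, P. Lincoln, J. Mitchell and A. Scedrov. Multiset rewriting and the complexity of bounded security protocols. *J. Comput. Secur.*, 2004.
18. M. Veanes, N. Bjørner, L. Nachmanson and S. Bereg. Monadic decomposition. *J. ACM*, 2017.
19. G. Ding, B. Oporowski, J. Oxley and D. Vertigan. Unavoidable minors of large 3-connected binary matroids. *J. Combin. Theory Ser. B*, 1996.
20. F. V. Fomin, D. Lokshtanov, N. Misra and S. Saurabh. Planar F-deletion: approximation, kernelization and optimal FPT algorithms. FOCS 2012.
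21. H. L. Bodlaender. A partial k-arboretum of graphs with bounded treewidth. *Theor. Comput. Sci.*, 1998.

## A Bounds from Few Integers

*Proof of Lemma 4.* Take a shortest failing run over the given set, and call $(S,D)$ the *state* of a configuration. There are at most $(2N)^n$ stores and $nN^n$ closures. Since $D$ only grows, the run visits at most $B$ states.

If two calls on top of the same frame, or on the empty stack, start in the same state, they start in the same configuration. The steps between these two configurations could then be removed. So the insistence is at most $B$.

Label each $O$-call with its starting state and the state in which $P$ returns from it, using $\bot$ if the run fails first. The steps of a call never inspect the stack beneath it. If two nested calls had the same label, we could replace the steps of the outer call by those of the inner one and obtain a shorter failing run. So the depth is at most $B(B+1)$. ∎

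## B Correctness of the Compilation

*Proof of Lemma 5.* We code a finite-valued variable with one flag per value, inverting the flag of its initial value.

**Part 1.** The library has the flags and registers of the machine, a variable $loc$ for the location, buffer registers $\bar u$, and a variable $tag$ that initially holds no symbol.

Each edge $q\to q'$ becomes a public method. If $loc=q$ and the command is enabled, the method performs it and sets $loc:=q'$. Otherwise it has no effect. The method for $x:={?}$ stores its argument in $x$. The method for **publish** $c(\bar x)$ is:

```
λ(). if loc = q
     then (loc := q';  let ȳ = !x̄ in λ(). (ū := ȳ;  tag := c;  ()))
     else λ(). ()
```

The method for **fetch** $c(\bar x)$ is enabled when $tag=c$, and copies $\bar u$ into $\bar x$. One further method executes $\mathtt{assert}(0)$ if $loc$ is final. This library is flat, has width $w$ and never calls $O$.

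The disclosed closures that write to the buffer correspond exactly to the published facts. Whenever $tag=c$, the buffer therefore holds a tuple $\bar a$ for which $c(\bar a)$ has been published. Each step thus performs one legal machine transition or leaves the machine configuration unchanged. All steps are calls on the empty stack, so a failing run of insistence $l$ gives an accepting computation of length at most $l$. Conversely, $O$ can follow any accepting computation by calling the appropriate closure before each fetch.

**Part 2.** Remove the method that checks for the final location. Add an abstract method $cb:\mathtt{unit}\to\mathtt{unit}$ and two locations without edges, $idle$ and $dead$, with $loc$ initially $idle$. Let $q_0$ and $q_f$ be the machine's initial and final locations. The **dec** edges have no methods of their own. We add the following public methods, with one copy of `inc` for each **inc** edge $q\to q'$.

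```
start = λ(). if loc = idle then
               (loc := q0;  cb();
                if loc = qf then assert(0) else loc := dead)

inc   = λ(). if loc = q then
               (loc := q';  cb();
                if loc is the source of a dec edge
                then loc := its target else loc := dead)

seq   = λ(). cb();  cb()
```

In a failing run, the guard of `start` succeeds exactly once, and no edge is taken before that. The failure occurs when $O$ returns to the frame of `start`, by which time all later frames have been popped. The location $dead$ is never left, so it has not been entered. Each push of an `inc` frame is therefore an **inc** transition, and each pop of one is a **dec** transition. The number of these frames is the value of the counter, so the machine reaches $q_f$ with counter 0.

Conversely, $O$ can follow an accepting computation inside a single call to `start`, returning from $cb$ at each **dec** and once more at the end. All other calls of this run complete. Suppose that calls $C_1,\dots,C_m$, with $m\ge2$, are made on top of one frame. Replace them by one call to `seq`, performing $C_1$ in its first callback and, recursively, $C_2,\dots,C_m$ in its second. Doing so throughout gives a failing run of insistence 1. ∎

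## C The Cut-off for Equality

*Proof of Lemma 12.* Choose a failing run over a set $U$ of least possible size $N$. Number its steps $1,\dots,T$. Let $X_t$ be the support of step $t$, and $D_t$ the set of closures after it, with $D_0$ the initial set. Call step $t$ *critical* if $t=1$ or $D_t\ne D_{t-1}$. At width 1 there are at most $nN$ closures over $U$, so at most $nN+1$ steps are critical.

Let $G$ be the graph on steps that joins $t$ to $t+1$, and joins the step that pushes a frame to the step that pops it.

**Local renamings.** A family of injections $\pi_t:X_t\to U$ is *admissible* if:

1. $\pi_t$ and $\pi_{t'}$ agree on $X_t\cap X_{t'}$ whenever $t,t'$ are adjacent in $G$;
2. $\pi_t$ is the identity whenever $t$ is critical;
3. $(c,\pi_t(v))\in D_{t-1}$ whenever step $t$ calls a closure $(c,v)$.

Renaming each step $t$ by $\pi_t$ gives a failing run over $U$. To see this, we show by induction that after $t$ renamed steps:

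- the store is the original one renamed by $\pi_t$;
- each frame is the original one renamed by the map of the step that pushed it;
- the disclosed closures include $D_t$.

Step 1 is unchanged. For a later step, condition 1 supplies the required store and, for a return, the required frame. For a call, condition 3 supplies the required closure; closures without integers need no renaming. Injections preserve equality tests, so Lemma 3 applies. By condition 2, every closure in $D_t\setminus D_{t-1}$ is still disclosed at step $t$.

**Regions.** Push–pop edges do not cross, so $G$ is outerplanar and has treewidth at most 2 [21]. Fix a rooted binary tree decomposition with bags of at most three steps. Thus each edge lies in a bag, and the nodes whose bags contain a given step form a non-empty connected set.

Mark the root and, for each critical step, one node containing it. Close the marked set under least common ancestors. This at most doubles its size, so there are $M\le2(nN+2)$ marked nodes.

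Call the connected components of unmarked nodes *regions*. The top node of a region has a marked parent, so there are at most $2M$ regions. At most one marked node has its parent in a given region, since two such nodes would have their least common ancestor in it. Each region is therefore adjacent to at most two marked nodes.

Fix a region $Z$. Let $\partial$ be the set of steps in the bags of its adjacent marked nodes, and let $F=\bigcup_{s\in\partial}X_s$. Then $|\partial|\le6$ and $|F|\le6n$. A step is *inner* to $Z$ if it lies in a bag of $Z$ but not in $\partial$. By connectedness, all bags containing an inner step belong to $Z$. Such a step is not critical, and its predecessor is either inner to $Z$ or in $\partial$. Going backwards until we reach $\partial$, we obtain:

$$
\text{for every step } t \text{ inner to } Z,\quad D_{t-1}=D_s\ \text{ for some } s\in\partial. \tag{$*$}
$$

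**Renaming a region.** Partition $U$ into *kinds*, relative to $Z$. Each element of $F$ forms a kind by itself. Two other integers $v,v'$ have the same kind if

$$
(c,v)\in D_s\iff(c,v')\in D_s\qquad\text{for all abstractions } c\text{ and all } s\in\partial.
$$

The sets $D_s$ form a chain of length at most six, so there are at most $7^n$ kinds outside $F$. For each kind choose a *palette* consisting of $3n$ of its members, or all of them if there are fewer. Together, the palettes of $Z$ contain at most $W=3n\cdot7^n+6n$ integers.

For a node $y$, let $X_y$ be the union of the supports of the steps in its bag, so that $|X_y|\le3n$. We define injections $\pi_y:X_y\to U$. At marked nodes we take the identity. Within $Z$ we proceed from the top down, sending every integer into the palette of its kind.

On the integers that $y$ shares with its parent, let $\pi_y$ agree with the parent's map. This respects palettes at the top of $Z$ too, since the shared integers there lie in $F$. Send the remaining integers of $X_y$ to distinct unused members of their palettes. This is possible because $X_y$ has no more members of any kind than the palette of that kind has.

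These maps fix the integers of $F$, so they also agree with the identity at a marked node below $Z$. Hence the maps of any two adjacent nodes agree on their common integers.

Let $\pi_t$ be the restriction of $\pi_y$ to $X_t$, for any node $y$ containing $t$. By connectedness, the choice of $y$ does not matter. Condition 1 holds because each edge of $G$ lies in a bag. Steps in marked bags are unchanged, which gives condition 2, and also condition 3 for those steps. Every other step is inner to a region, where condition 3 follows from $(*)$ and the preservation of kinds. So the family is admissible.

**Counting.** Each support of the renamed run lies in $X_y$ for a marked node $y$, or in the union of the palettes of one region. These are at most $3M$ sets, each of size at most $W$. The number of unordered pairs of distinct integers that share a support is therefore at most

$$
3M\cdot W^2/2\ \le\ 3(nN+2)W^2\ \le\ 9nNW^2.
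$$

Suppose that distinct $u,v\in U$ share no support, where without loss of generality $u\neq0$. The map that sends $u$ to $v$ and fixes everything else is injective on each support. By Lemma 3, it gives a failing run over $U\setminus\{u\}$, contradicting the choice of $U$.

Every pair thus shares a support, so $N(N-1)/2\le9nNW^2$. We conclude that $N\le18nW^2+1=2^{O(n)}$. ∎
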